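# A Short Proof that Finite Metrics Embed in their Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many coordinates does a finite metric space need? Abraham, Bartal and Neiman proved that for $0<\theta\le 1$, every $n$-point metric space $X$ embeds into $\ell_p$ with distortion $O(\log^{1+\theta}n)$ and dimension $O(\dim(X)/\theta)$, where $\dim(X)$ is the doubling dimension. We give a short proof of this theorem, with absolute constants and one map serving all $1\le p\le\infty$. The proof uses no probabilistic partitions. At each scale we take a minimum of randomly shifted functions, adapted to the local growth of the space, and record its distance to the nearest integer. The only result quoted in the proof is the symmetric Lovász Local Lemma.

## 1 Introduction

An embedding of a metric space into a normed space replaces each point by a list of numbers. One wants the lists to be short and the distances to be roughly preserved. Bourgain [7] showed that every $n$-point metric embeds into Euclidean space with distortion $O(\log n)$. Abraham, Bartal and Neiman [1] obtained the same distortion in every $\ell_p$ with $O(\log n)$ coordinates.

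For a particular space one may hope for far fewer coordinates. Let $\lambda$ be the least integer such that each ball of $X$ lies in a union of $\lambda$ balls of half its radius. The *doubling dimension* is $\dim(X)=\log_2\lambda$. Comparing volumes shows that distortion $\alpha$ requires $\Omega(\dim(X)/\log(2\alpha))$ coordinates. Assouad [6] proved that for $0<\gamma<1$ the metric $d^\gamma$ embeds into Euclidean space with dimension and distortion depending only on $\lambda$ and $\gamma$. For $d$ itself, Euclidean distortion $\Omega(\sqrt{\log n})$ may be necessary even when $\lambda$ is bounded [12].

Abraham, Bartal and Neiman [2] showed that $O(\dim(X))$ coordinates nevertheless suffice for polylogarithmic distortion (see also [3]). Chan, Gupta and Talwar [8] gave a related tradeoff for Euclidean targets. The proof in [2] rests on a lemma producing local, uniformly padded random partitions. It colors their clusters at random, amplifies the probability of success over runs of consecutive scales, and applies a version of the Local Lemma for ranked events.

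Later work simplified this method for neighboring problems. Naor and Neiman [15], who embed $d^\gamma$, keep the partitions but use widely spaced scales and continuous random values. The work closest to ours is that of Fukano [11] on almost bi-Lipschitz embeddings. It replaces partitions by a maximum of randomly shifted distance functions, and applies the ordinary Local Lemma one scale at a time. For a finite space, both results bound the distortion in terms of $\lambda$ and the ratio of the largest distance to the smallest. The distortion in [2] depends on neither, and we know of no earlier proof of that bound which avoids the partition lemma.

**1.1 Our results** A map $f$ from $(X,d)$ to a normed space has *distortion* at most $\alpha$ if, for some $c>0$ and all $x,y\in X$,
$$c\,d(x,y)\le\|f(x)-f(y)\|\le\alpha c\,d(x,y).$$
We give a new proof of the main theorem of [2].

THEOREM 1.1. *Let $X$ be a metric space with $n\ge2$ points and let $\theta\in(0,1]$. There is a map $f:X\to\mathbb R^D$, with $D=O(\dim(X)/\theta)$, whose distortion into $\ell_p^D$ is $O(\log^{1+\theta}n)$ for every $1\le p\le\infty$. The implied constants are absolute.*

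The partition lemma, the coloring, the amplification and the ranked Local Lemma are all dispensed with. What is new is the function (2.1) and its analysis in Lemma 2.1. Its slope is bounded by the local growth rate of $X$, so the slopes at all scales add up to $O(\log n)$. Still, its increment between two points at the right distance has bounded density.

The other ideas have the following sources.

- Summing over scales and applying the Local Lemma to pairs of net points is the plan of [2]. We space the scales as in [15] and fix them one at a time as in [11].
- Telescoping growth rates appear in [13, 1]. From [1, 2] we take centers chosen in order of growth rate, truncated exponential variables tuned to that rate, and the disjoint-balls estimate that pays for the truncation.
- Competition between exponential shifts is due to Miller, Peng and Xu [14], and Filtser [10] used it on nets of doubling metrics. The winning value itself is used as a coordinate in [11].
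- Folding a coordinate by a sawtooth function is used in [4].

**1.2 Applications** For $n\ge4$, taking $\theta=1/\log\log n$ gives distortion $O(\log n)$ in dimension $O(\dim(X)\log\log n)$. Replacing the Local Lemma by a union bound gives a short proof of Bourgain's theorem in the form obtained in [1].

COROLLARY 1.2. *Every metric space with $n\ge2$ points embeds into $\ell_p^{O(\log n)}$ with distortion $O(\log n)$, for every $1\le p\le\infty$.*

**1.3 Preliminaries** Throughout, $(X,d)$ has $n\ge2$ points, $\log$ is to base 2, $[D]=\{1,\dots,D\}$, and $B(x,r)=\{z\in X:d(x,z)\le r\}$. We write $k=\dim(X)$. A closest pair of points shows that $k\ge1$.

A *$\delta$-net* is a set $S\subseteq X$ whose points are more than $\delta$ apart, such that every point of $X$ is within $\delta$ of $S$. To build one, scan $X$ in any order and keep each point that is more than $\delta$ away from all points kept so far. For $R\ge\delta$, a $\delta$-net satisfies
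$$|S\cap B(x,R)|\le(4R/\delta)^k. \tag{1.1}$$
Indeed, $B(x,R)$ is covered by $\lambda^{\lceil\log(2R/\delta)\rceil}$ balls of radius at most $\delta/2$, and each of them contains at most one point of $S$.

LEMMA 1.3. (LOCAL LEMMA [9]; see [5, Chapter 5]) *Consider finitely many events, each determined by a subset of a family of independent random variables. Suppose each event has probability at most $q$ and shares variables with at most $\Delta$ events, counting itself. If $eq\Delta\le1$, then with positive probability none of the events occurs.*

## 2 Embedding Doubling Metrics into $\ell_p$

We prove the theorem in the following explicit form. The constants are not optimized.

**Theorem 1.1.** *Let $\theta\in(0,1]$, $K=2^{16}\log^{\theta/2}n$ and $D=\lceil48k/\theta\rceil$. There is a map $f:X\to\mathbb R^D$ such that for all $x,y\in X$ and $1\le p\le\infty$,*
$$\frac{d(x,y)}{32K^2}\ \le\ D^{-1/p}\,\|f(x)-f(y)\|_p\ \le\ 4\ln n\cdot d(x,y).$$

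The distortion is thus at most $128K^2\ln n=O(\log^{1+\theta}n)$.

### 2.1 Proof Overview

**One Scale.** Each point of a net draws a random shift. A point $x$ takes the smallest shift, after adding a penalty that rules out distant net points. Some nearby shift is always at most the growth rate at $x$, so a penalty of that height is enough, and this bounds the slope. The minimum has bounded density modulo 1, provided there is enough growth around $x$. Of two points at the right distance, the one with the smaller neighborhood always has enough.

**The Embedding.** Each coordinate is a sum of such functions over the scales $K^i$. The growth rates telescope, so the upper bound holds for every choice of the shifts.

**The Lower Bound.** We fix the scales from coarse to fine. At each scale the Local Lemma separates the relevant pairs of a fine net, whatever the coarser scales have done. The finer scales are too small to undo this.

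### 2.2 A Local Anti-Concentration Lemma

Define the *growth rate* of $x$ at scale $r$ by
$$\mu_r(x)=\ln\frac{|B(x,K^2r)|}{|B(x,r)|}.$$

LEMMA 2.1. *Let $K\ge6$ and $r>0$. There are a set $N\subseteq X$, independent random variables $(w_a)_{a\in N}$, and a function $g:X\to[0,r/2]$ determined by them, with the following properties.*

1. *For every outcome and all $x,y\in X$, $\ |g(x)-g(y)|\le(\mu_r(x)+\mu_r(y))\,d(x,y)$.*
2. *The value $g(x)$ depends only on the $w_a$ with $a\in B(x,5r)$.*
3. *If $14r<d(x,y)\le K^2r/2$, then for all $c\in\mathbb R$ and $\varepsilon>0$,*
$$\Pr\big[\,|g(x)-g(y)-c|\le\varepsilon r\,\big]\le16\varepsilon.$$

*Proof.* By rescaling $d$ and $g$ we may take $r=1$. Write $\mu=\mu_1$ and put
$$m(x)=\ln\frac{|B(x,K^2-1)|}{|B(x,2)|}.$$
By the triangle inequality, $m(z)\le\mu(x)$ whenever $d(x,z)\le1$.

Let $N$ be the 4-net obtained by scanning $X$ in order of increasing $m$. Then every $x$ has a point $a_x\in N$ with $d(x,a_x)\le4$ and $m(a_x)\le m(x)$. Independently for each $a\in N$, choose $w_a\in[0,m(a)]$ so that $e^{w_a}$ is uniform in $[1,e^{m(a)}]$. Define tents $\tau_z$ for $z\in X$ and penalties $\pi_a$ for $a\in N$ by
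$$\tau_z(x)=m(z)\max\{0,\,1-d(x,z)\},\qquad \pi_a(x)=\max_{z\notin B(a,5)}\tau_z(x),$$
where an empty maximum is 0. Finally, let
$$h(x)=\min_{a\in N}\big(w_a+\pi_a(x)\big),\qquad g(x)=\operatorname{dist}(h(x),\mathbb Z). \tag{2.1}$$

*Property 1.* Fix $x$ and $y$. A tent $\tau_z$ vanishes at both points unless $z$ is within distance 1 of one of them, and in that case $m(z)\le\mu(x)+\mu(y)$. So every tent satisfies
$$|\tau_z(x)-\tau_z(y)|\le(\mu(x)+\mu(y))\,d(x,y).$$
This inequality is preserved by taking maxima, adding constants, taking minima, and applying the 1-Lipschitz function $\operatorname{dist}(\cdot,\mathbb Z)$.

*Property 2.* Since $B(x,1)\subseteq B(a_x,5)$, we have $\pi_{a_x}(x)=0$. So the term of $a_x$ in (2.1) is at most $m(a_x)\le m(x)$. If $d(x,a)>5$, the term of $a$ is at least $\tau_x(x)=m(x)$. Hence the minimum defining $h(x)$ may be taken over $A=N\cap B(x,5)$.

*Property 3.* The balls $B(x,7)$ and $B(y,7)$ are disjoint, and by symmetry we may assume $|B(x,7)|\le|B(y,7)|$. The balls $B(a,2)$, $a\in A$, are pairwise disjoint subsets of $B(x,7)$. Since $d(x,y)+12\le K^2-1$, each set $B(a,K^2-1)\setminus B(a,2)$ with $a\in A$ contains $B(y,7)$. Therefore $m(a)>0$ for $a\in A$, and
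$$\beta_a:=\frac1{e^{m(a)}-1}\le\frac{|B(a,2)|}{|B(y,7)|},\qquad\text{so}\qquad\sum_{a\in A}\beta_a\le1. \tag{2.2}$$
The variable $w_a$ has density $\beta_ae^s$ on $[0,m(a)]$.

By Property 2, $g(y)$ is independent of $(w_a)_{a\in A}$, so we may treat it as a constant. The event in question then reads $h(x)\in J$, where $J\subseteq\mathbb R$ is 1-periodic and meets every interval of length 1 in measure at most $4\varepsilon$.

Let $W_a$ be the event that $a$ is the unique minimizer in $A$. Ties have probability zero, so almost surely exactly one $W_a$ occurs. Fix $a\in A$, and let $\Pr_a$ denote probability conditioned on all the other shifts. Under this conditioning, $W_a$ coincides almost surely with $\{w_a<T\}$ for some $T\in[0,m(a)]$, and $\Pr_a[W_a]=\beta_a(e^T-1)$. Covering $[0,T]$ by the intervals $[T-j-1,T-j]$, $j\ge0$, we get
$$\begin{aligned}
\Pr\nolimits_a[W_a,\ h(x)\in J]&=\beta_a\int_0^Te^s\,\mathbf 1_J(s+\pi_a(x))\,ds\\
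&\le4\varepsilon\beta_a\sum_{j\ge0}e^{T-j}\ \le\ 8\varepsilon\beta_ae^T\ =\ 8\varepsilon\big(\Pr\nolimits_a[W_a]+\beta_a\big).
\end{aligned}$$
Take expectations and sum over $a\in A$. By (2.2), $\Pr[h(x)\in J]\le8\varepsilon(1+1)=16\varepsilon$. ∎

### 2.3 The Embedding

A pair $x\ne y$ has *scale* $i\in\mathbb Z$ if $16K^i<d(x,y)\le16K^{i+1}$. Let $I$ be the finite set of scales that occur. For $i\in I$ and $t\in[D]$, let $g_i^{(t)}$ be an outcome of the function of Lemma 2.1 with $r=K^i$. The outcomes will be chosen in Lemma 2.3. Set
$$f^{(t)}=\sum_{j\in I}g_j^{(t)},\qquad f_i^{(t)}=\sum_{j\in I,\ j\ge i}g_j^{(t)},\qquad f=(f^{(1)},\dots,f^{(D)}).$$

LEMMA 2.2. *For any choice of outcomes, all the functions $f^{(t)}$ and $f_i^{(t)}$ are $L$-Lipschitz, where $L=4\ln n$.*

*Proof.* The growth rates are nonnegative, and for each $x$,
$$\sum_{j\in\mathbb Z}\mu_{K^j}(x)=\sum_{j\in\mathbb Z}\big(\ln|B(x,K^{j+2})|-\ln|B(x,K^j)|\big)=2\ln n.$$
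Now sum Property 1 over the scales. ∎

### 2.4 Lower Bound Analysis

For $i\in I$, let $S_i$ be a $(K^{i-1}/L)$-net of $X$. Let $M_i$ be the set of pairs $\{u,v\}\subseteq S_i$ with $14K^i<d(u,v)\le K^{i+2}/2$.

LEMMA 2.3. *The outcomes can be chosen so that for every $i\in I$ and $\{u,v\}\in M_i$, more than $D/2$ coordinates $t$ satisfy*
$$|f_i^{(t)}(u)-f_i^{(t)}(v)|>4K^{i-1}. \tag{2.3}$$

We first deduce the theorem from this lemma.

*Proof of Theorem 1.1.* Choose the outcomes by Lemma 2.3. The upper bound follows from Lemma 2.2.

For the lower bound, let $x,y$ have scale $i$, and let $u,v$ be their nearest points in $S_i$. Then $d(u,v)$ differs from $d(x,y)$ by at most $2K^{i-1}/L\le2K^i$, so $\{u,v\}\in M_i$. By Lemma 2.2, replacing $u,v$ by $x,y$ changes the left side of (2.3) by at most $2K^{i-1}$. The scales $j<i$ contribute at most $\sum_{j<i}K^j/2\le K^{i-1}$ in absolute value to $f^{(t)}(x)-f^{(t)}(y)$. Hence more than $D/2$ coordinates satisfy
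$$|f^{(t)}(x)-f^{(t)}(y)|\ge(4-2-1)K^{i-1}\ge\frac{d(x,y)}{16K^2}.$$
Since $2^{-1/p}\ge1/2$, the lower bound follows. ∎

#### 2.4.1 Proof of Lemma 2.3

We treat the scales in decreasing order. Inequality (2.3) involves only scales $j\ge i$, so later choices do not affect it. Suppose the outcomes for all $j>i$ are fixed, put $r=K^i$, and draw $g_i^{(1)},\dots,g_i^{(D)}$ independently. For $\{u,v\}\in M_i$, let $\mathcal E_{uv}$ be the event that (2.3) fails for at least $D/2$ coordinates.

In each coordinate, the scales $j>i$ add a constant to $g_i^{(t)}(u)-g_i^{(t)}(v)$. By Property 3 with $\varepsilon=4/K$, each coordinate fails with probability at most $64/K$, independently of the others. A union bound over sets of coordinates, together with $K\ge2^{16}$, gives
$$\Pr[\mathcal E_{uv}]\le2^D(64/K)^{D/2}=(256/K)^{D/2}\le K^{-D/4}. \tag{2.4}$$

By Property 2, $\mathcal E_{uv}$ is determined by the shifts at points of $B(u,5r)\cup B(v,5r)$. If $\mathcal E_{u'v'}$ shares a variable with it, then one of $u',v'$ is within $10r$ of one of $u,v$. Both $u'$ and $v'$ then lie in $B(u,K^2r+10r)\subseteq B(u,2K^2r)$. By (1.1), the number of such pairs is at most $\Delta=(8K^3L)^{2k}=(32K^3\ln n)^{2k}$. Using $k\ge1$ and $\ln n\le K^{2/\theta}$, we obtain
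$$e\Delta\le(K^4\ln n)^{2k}\le K^{2k(4+2/\theta)}\le K^{12k/\theta}\le K^{D/4}.$$
By (2.4) and Lemma 1.3, some outcome avoids all the events $\mathcal E_{uv}$. Fix it and pass to the next scale. ∎

#### 2.4.2 Proof of Corollary 1.2

Outside the last paragraph of Section 2.4.1, the argument used nothing about $k$, $K$ and $D$ except that $K\ge2^{16}$. Take $K=2^{16}$ and $D=\lceil\log n\rceil$. By (2.4), each of the fewer than $n^2$ events at a given scale has probability at most $n^{-4}$, so some outcome avoids them all. The distortion is at most $128K^2\ln n=O(\log n)$. ∎

## 3 Conclusion

Lemma 2.1 holds in every finite metric space, and the doubling dimension enters the proof only in counting dependent events. That count is also the source of the factor $\log^\theta n$. The nets must be finer than their scale by a factor exceeding $\log n$, and we pay for this by making $K$ a small power of $\log n$. The argument does not decide whether distortion $O(\log n)$ is always attainable in dimension $O(\dim(X))$.
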